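\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ot}{\otimes}
\newcommand{\id}{\mathbf{1}}
\newcommand{\df}{\mathrm{def}}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Half-Chain Local-Operator Entanglement under Haar Dynamics\\ at Every Positive R\'enyi Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dowling and Pappalardi computed the Haar-averaged purities of local-operator entanglement (LOE) at integer R\'enyi index, and inferred the von Neumann entropy by analytic continuation. We determine the mean and the limiting distribution of the half-chain LOE at every fixed index $0<k\le\infty$. The initial operator is any traceless, normalized Hermitian operator of norm $D^{o(1)}$, where $D$ is the dimension. For real $k>0$ we obtain the mean entropy including its $1/D$ term. The remainder is $O(D^{-2})$ for bounded operators and $k>1/2$, which proves the predicted von Neumann formula. Fluctuations are asymptotically Gaussian with variance $k/(2D^2)$, whatever the spectrum of the operator. The min-entropy instead follows the orthogonal Tracy--Widom law on the scale $D^{-2/3}$. The proofs rest on a local law for the operator Schmidt spectrum and on a cumulant expansion for Haar-conjugated matrices.
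\end{abstract}

\maketitle

\emph{Introduction.---} A simple observable becomes hard to store as it evolves under chaotic dynamics. The local-operator entanglement (LOE) quantifies this cost~\cite{Zanardi,Prosen}. One regards $O_U=U^\dagger OU$ as a vector in the Hilbert--Schmidt space, normalizes it, and takes its $k$-R\'enyi entanglement entropy $E^{(k)}$ across a spatial cut. Haar random $U$ provides the reference value for late times. Different indices see different parts of the Schmidt spectrum, and those with $k\le1$ are of particular interest for tensor-network simulation~\cite{Dowling}.

The index $k=2$ has been studied for random and chaotic evolution~\cite{KF,Correr}. The most complete result is due to Dowling and Pappalardi~\cite{DP}. Let the Hilbert space be $\mathbb C^d\ot\mathbb C^d$, with $D=d^2$ and $\langle\cdot\rangle=\tr[\cdot]/D$, and let $\langle O\rangle=0$ and $\langle O^2\rangle=1$. For integer $k$ they found the mean $k$-purity to be $D^{1-k}[C_k+f_k/D+O(D^{-2})]$, where
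\begin{equation}
C_k=\frac1{k+1}\binom{2k}{k},\qquad
f_k=4^{k-1}-\frac12\binom{2k}{k}+2\binom{2k}{k-2}\kappa_4,\qquad \kappa_4=\langle O^4\rangle-2 .
\label{eq:Cf}
\end{equation}
Three questions remain. First, the von Neumann entropy in Ref.~\cite{DP} comes from continuing these coefficients to $k=1$. This step needs proof: $|t|^{2k}$ is singular at $t=0$ for non-integer $k$, and the Schmidt spectrum reaches that point. Second, the mean entropy is compared there with the logarithm of the mean purity only up to $O(1/D)$, which is the size of the operator-dependent term. Third, the law of the fluctuations is not determined.

In this work we answer all three. Binomial coefficients with real arguments are defined through the Gamma function.

\begin{theorem}
Let $d\to\infty$ and let $U$ be Haar distributed on $\mathrm U(D)$. Let $O$ be Hermitian with $\langle O\rangle=0$, $\langle O^2\rangle=1$ and $K:=\|O\|=D^{o(1)}$. Fix a real $k>0$.

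(i) The mean half-chain LOE is
\begin{equation}
\E E^{(k)}=\log D+\frac{\log C_k}{1-k}+\frac{f_k}{(1-k)C_k\,D}+\mathcal R ,
\label{eq:main}
\end{equation}
where $\mathcal R=O(D^{-1-\min(1,2k)+\varepsilon})$ for every $\varepsilon>0$. If $K$ is bounded and $k>1/2$, then $\mathcal R=O(D^{-2})$. At $k=1$ the coefficients are replaced by their limits:
\begin{equation}
\E E^{(1)}=\log D-\frac12+\frac{1-2\log2-\frac23\kappa_4}{D}+\mathcal R .
\label{eq:vN}
\end{equation}

(ii) $D\,(E^{(k)}-\E E^{(k)})$ converges in law to a centered Gaussian of variance $k/2$.

(iii) $(2D)^{2/3}\,[\log(D/4)-E^{(\infty)}]$ converges in law to the Tracy--Widom distribution $\mathrm{TW}_1$.
\end{theorem}

The assumptions cover non-identity Pauli strings, and also normalized extensive observables such as the total magnetization of a qubit chain. The spectrum of $O$ shifts the mean at the same order $1/D$ as the fluctuations, but it does not affect their limiting law. The variance agrees with the Coulomb-gas value for real random states~\cite{NMV}.

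The matrix behind the LOE is a realignment of $O_U$. Limiting moments are known for realigned Wishart matrices~\cite{AN} and for Haar unitaries with permuted entries~\cite{MPS}. Moments of fixed order do not resolve the spectrum near its edges, so we work with the resolvent. The main text reduces part (i) to two resolvent estimates. These estimates and parts (ii) and (iii) are proved in the Supplemental Material.

\emph{Integration by Parts over the Haar Measure.---} We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. The notation $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, means that $\Pr(|\xi|>D^\varepsilon\zeta)\le D^{-n}$ for all fixed $\varepsilon,n>0$ and large $D$, uniformly in the parameters. In particular $K\prec1$. Our variables have polynomially bounded moments, so such bounds pass to expectations. A polynomial grid makes them simultaneous in the spectral parameter.

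Let $P_0=\id/\sqrt d,P_1,\dots,P_{D-1}$ be an orthonormal basis of the Hermitian $d\times d$ matrices. Put
\[
Y_{ab}=P_a\ot P_b,\qquad M(A)_{ab}=\tr[AY_{ab}],\qquad X=O_U,\qquad Z=X^2-\id,\qquad M=M(X).
\]
The real $D\times D$ matrix $M$ has singular values $s_1\ge\dots\ge s_D$ with $\sum s_i^2=D$. The Schmidt probabilities are $s_i^2/D$, so
\begin{equation}
E^{(k)}=\log D+\frac{\log\big(D^{-1}\sum_is_i^{2k}\big)}{1-k},\qquad
E^{(1)}=\log D-\frac1D\sum_is_i^2\log s_i^2,\qquad
E^{(\infty)}=\log\frac{D}{s_1^2}.
\label{eq:ent}
\end{equation}

Define $L_Bh(X)=\frac{d}{dt}h(e^{\ii tB}Xe^{-\ii tB})|_{t=0}$ and $\Delta=\sum_{ab}L_{Y_{ab}}^2$. The operator $-\Delta$ is the Casimir of $\mathrm U(D)$. Its eigenvalue at highest weight $\lambda\ne0$ is $\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)\ge D$. Since $\sum_{ab}|L_{Y_{ab}}h|^2=\|[X,\nabla h]\|_2^2$, we have the Poincar\'e inequalities
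\begin{equation}
\E|h-\E h|^2\le\frac{4K^2}{D}\,\E|\nabla h|^2,\qquad
\|h-\E h\|_{L^p}\le C(p)\frac{K}{d}\,\big\||\nabla h|\big\|_{L^p}\quad(p=2,4,8,\dots).
\label{eq:poin}
\end{equation}
Here $h$ may take values in a Hilbert space, $|\nabla h|^2=\sum|\partial_{ab}h|^2$, and $\partial_{ab}=\partial/\partial M_{ab}$. The second inequality follows by induction, on applying the first to $|h-\E h|^{p/2}$.

Because $X$ is traceless, $\Delta X=-2DX$. Integrating by parts gives
\begin{equation}
\E\big[\tr[XB]\,h\big]=\frac1D\,\E\tr[B\,\tau(\nabla h)],\qquad
\tau(B)=\tfrac12[X,[X,B]]=B+\tfrac12(ZB+BZ)-XBX .
\label{eq:stein}
\end{equation}
A Gaussian matrix satisfies this identity with $\tau=\mathrm{id}$. The Stein kernel $\tau$ is a matrix form of the free Stein kernel of Ref.~\cite{CFM}. It is not close to the identity in norm. However, a derivative of the resolvent pairs it with product superoperators, and against these the difference is small.

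\emph{Operator Page Curve at Real Index.---} For $z=x+\ii\eta$ let
\[
H=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad G=(H-z)^{-1},\qquad m=\frac{\tr G}{2D}.
\]
The eigenvalues of $H$ are $\pm s_i$. Let $m_0$ be the Stieltjes transform of the semicircle law $\rho_0$ on $[-2,2]$, so that $1+zm_0+m_0^2=0$. Put $r=z+2m_0=\sqrt{z^2-4}$ and $\gamma=|r|\ge\sqrt\eta$.

\begin{proposition}\label{prop:local}
For $|x|\le4$ and $0<\eta\le2$, $|m-m_0|\prec(D\eta)^{-1}$. Moreover $(s_1-2)_+\prec D^{-2/3}$.
\end{proposition}

\begin{proposition}\label{prop:mean}
For $|x|\le3$ and $0<\eta\le1$,
\begin{equation}
D(\E m-m_0)=b(z)+O_\prec\Big(\frac1{D\eta^2\gamma}\Big),\qquad
b(z)=-\frac1r\Big[\frac{m_0'+m_0/z}{2}+2\kappa_4m_0^4\Big].
\label{eq:b}
\end{equation}
If $K$ is bounded, the error is also at most $C(\delta)/(D\eta^{2+\delta}\gamma)$ for every $\delta>0$.
\end{proposition}

We prove these in Apps.~B and D, and now deduce part (i). Let $\rho_{\rm a}$ be the arcsine law on $[-2,2]$ and $T_n$ the Chebyshev polynomials. The Stieltjes transform of $T_n(t/2)\rho_{\rm a}$ is $-(-m_0)^n/r$. Since $b=\frac1{2r}-\frac z{4r^2}-\frac1{4z}-2\kappa_4m_0^4/r$, the function $b$ is the transform of
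\[
\nu=\tfrac18(\delta_2+\delta_{-2})+\tfrac14\delta_0+\big[2\kappa_4T_4(t/2)-\tfrac12\big]\rho_{\rm a}.
\]
The Beta integral
\begin{equation}
\int|t|^{2k}\,T_{2j}(t/2)\,d\rho_{\rm a}=\binom{2k}{k-j}
\label{eq:cheb}
\end{equation}
shows that $\int|t|^{2k}d\nu=f_k$ and $\int|t|^{2k}d\rho_0=C_k$ for all real $k>0$.

We treat the singularity at the origin one scale at a time. Suppose that $g$ is supported in $|t|\le3\ell$, with $\ell\le1$, and $|g^{(j)}|\le C(j)\ell^{-j}$ for all $j$. For any fixed $n$, the Helffer--Sj\"ostrand formula~\cite{BGK} gives
\begin{equation}
g(t)=\int\frac{d\omega(z)}{t-z},\qquad
|d\omega|\le\frac{C(n)}{\ell}\Big(\frac{|\eta|}{\ell}\Big)^n\,\mathbb I(|x|\le3\ell,\ |\eta|\le\ell)\,d^2z .
\label{eq:HS}
\end{equation}
A signed measure whose Stieltjes transform is bounded there by $A|\eta|^{-q}$ therefore integrates $g$ to $O(A\ell^{1-q})$. On $|t|\le5/2$, a smooth partition of unity gives
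\begin{equation}
\varphi(t):=|t|^{2k}=\varphi_*(t)+\sum_{\ell=2^{-j}\in[1/D,1]}\ell^{2k}g_\ell(t).
\label{eq:dyadic}
\end{equation}
Each $g_\ell$ is even and as above. The piece $\varphi_*$ is $O(D^{-2k})$ and is supported in $|t|\le C/D$. By Proposition~\ref{prop:local} that interval holds $O_\prec(1)$ eigenvalues, so $\varphi_*$ contributes $O_\prec(D^{-2k})$. The event $s_1>5/2$ is negligible.

Let $\xi=\sum_i\varphi(s_i)-DC_k$. By Proposition~\ref{prop:local}, scale $\ell$ contributes $O_\prec(\ell^{2k})$ to $\xi$, so $\xi\prec1$. By Proposition~\ref{prop:mean}, it contributes $O_\prec(\ell^{2k-1}/D)$ to $\E\xi-f_k$. The factor $1/\gamma$ matters only for $\ell=1$, where the power of $\eta$ in Eq.~\eqref{eq:HS} absorbs it. Summing over scales,
\[
\E\xi=f_k+O_\prec(D^{-\min(1,2k)}).
\]
If $K$ is bounded and $k>1/2$, we choose $\delta<2k-1$ in Proposition~\ref{prop:mean}. The sum over scales then converges and the error is $O(1/D)$. In this case Eq.~\eqref{eq:poin} also gives $\operatorname{Var}\xi\le4K^2D^{-1}\E\sum\varphi'(s_i)^2=O(1)$.

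The entropies always lie in $[0,\log D]$, so exceptional events can be ignored in the expansion
\[
\log(C_k+\xi/D)=\log C_k+\frac{\xi}{C_kD}+O(\xi^2/D^2).
\]
Taking expectations proves Eq.~\eqref{eq:main}. For $k=1$ we apply the same argument to $\varphi=t^2\log t^2$, which adds a harmless factor $1+|\log\ell|$ at scale $\ell$. Its integrals against $\rho_0$ and $\nu$ are $\partial_kC_k|_{k=1}=\frac12$ and $\partial_kf_k|_{k=1}=2\log2-1+\frac23\kappa_4$. This proves Eq.~\eqref{eq:vN}.

\emph{Discussion.---} Continuation from integer $k$ can fail for the LOE, as operators with a trace show. Let $O'=\sqrt p\,\id+\sqrt{1-p}\,O$, with $O$ as in the Theorem and $0<p<1$ fixed. Then $M$ is replaced by $\sqrt{1-p}\,M+\sqrt{pD}\,e_0e_0^T$. By interlacing, the sum of $\varphi$ over all singular values but the largest differs by $O_\prec(1)$ from the sum for $\sqrt{1-p}\,M$. Normalization then fixes the largest Schmidt probability at $p+O_\prec(1/D)$. Hence $E^{(k)}(O')$ converges in probability to $k\log p/(1-k)$ for $k>1$, whereas
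\[
E^{(1)}(O')=(1-p)\big(\log D-\tfrac12\big)-p\log p-(1-p)\log(1-p)+O_\prec(1/D).
\]
For traceless operators, Proposition~\ref{prop:local} excludes such an outlier, and Proposition~\ref{prop:mean} controls the smallest Schmidt values. Together they justify the continuation in Ref.~\cite{DP} through order $1/D$ on the whole range $k>0$.

\emph{Outlook.---} Our results concern the equal bipartition and exactly Haar-distributed dynamics. We have not treated unequal cuts, where the matrix $M$ is rectangular. We have also not shown that the remainder for $k\le1/2$ is optimal, although $D^{-1-2k}$ is the contribution of a single singular value of size $1/D$. It would be interesting to know whether the variance $k/(2D^2)$ persists for deep local circuits, and how conservation laws change it.

\appendix
\section*{Supplemental Material}

\section{Loop Equation and Partial Traces}

In Apps.~A, B and F we build $H$ from
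\[
M_\theta=\sqrt\theta\,M+\sqrt{1-\theta}\,W,\qquad 0\le\theta\le1,
\]
where $W$ is an independent matrix of i.i.d.\ $N(0,1/D)$ entries. Derivatives refer to the entries of $M_\theta$. Equation~\eqref{eq:poin} remains true by tensorization. Equation~\eqref{eq:stein} holds with $\tau^\theta=\theta\tau+(1-\theta)\mathrm{id}$, which has norm at most $2K^2$. We write $\tau^\theta_{ab,a'b'}=\tr[Y_{ab}\tau^\theta(Y_{a'b'})]$.

Indices $a$ belong to the first block of $H$, indices $b$ to the second, and $\alpha,\beta$ to either. The indices of $P_0$ in the two blocks are $0$ and $\bar0$. The blocks of a matrix $F$ are $F_{11},F_{12},F_{21},F_{22}$. With $w=\im m/\eta$, we have
\[
G=G^T,\qquad \tr G_{11}=\tr G_{22}=Dm,\qquad \|G\|_2^2=2Dw,\qquad
\partial_{ab}G_{\alpha\beta}=-G_{\alpha a}G_{b\beta}-G_{\alpha b}G_{a\beta}.
\]

Let $A^\Gamma$ be the partial transpose on the second factor. There is $R=CK^2\ge10$ such that, with probability at least $1-e^{-D}$,
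\begin{equation}
\|M_\theta\|,\ \|M(A)\|,\ \|A^\Gamma\|\le R/2\qquad(A=X,Z).
\label{eq:norms}
\end{equation}
Indeed, $A\mapsto M(A)$ and $A\mapsto A^\Gamma$ are Hilbert--Schmidt isometries, and $\E X=\E Z=0$. Matrix elements between unit vectors are therefore centered and $O(K^2)$-Lipschitz in $U$. A $1$-Lipschitz function on $\mathrm U(D)$ deviates from its mean by $t$ with probability at most $2e^{-cDt^2}$~\cite{Meckes}. A net of size $e^{O(D)}$ gives the claim, and the same argument applies to $W$.

For a $D\times D$ matrix $V$ define
\[
S(V)=\sum V_{aa'}P_aP_{a'},\qquad S^\circ(V)=S(V)-\frac{\tr V}{d}\,\id .
\]
The map $S$ is positive and $S^\circ(V)$ is traceless. Let $\tilde V$ be the matrix, in the basis $(P_a)$, of $B\mapsto\sum V_{aa'}P_aBP_{a'}$. The maps $B\mapsto P_aBP_{a'}$ are orthonormal, so $\|\tilde V\|_2=\|V\|_2$. Taking $B=\id$ gives $\|S(V)\|_2\le\sqrt d\,\|V\|_2$. We also have
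\begin{align}
\Big\|\sum V_{aa'}(P_a\ot\id)A(P_{a'}\ot\id)\Big\|_2&=\|\tilde VM(A)\|_2\le\|M(A)\|\,\|V\|_2,\label{eq:c1}\\
\Big\|\sum V_{ab}(\id\ot P_b)A(P_a\ot\id)\Big\|_2&=\Big\|A^\Gamma\sum V_{ab}P_a\ot P_b^T\Big\|_2\le\|A^\Gamma\|\,\|V\|_2.\label{eq:c2}
\end{align}
The last bound also holds with the two outer factors exchanged.

Two contractions of the Stein kernel will appear:
\[
J_1(V,V')=\sum(\tau^\theta-\mathrm{id})_{ab,a'b'}V_{aa'}V'_{bb'},\qquad
J_2(V,V')=\sum\tau^\theta_{ab,a'b'}V_{ab'}V'_{a'b}.
\]
Equation~\eqref{eq:stein} gives
\begin{equation}
J_1=\frac\theta2\tr\big[Z\big(S(V)\ot S(V')+S(V^T)\ot S(V'^T)\big)\big]-\theta\tr[M^T\tilde VM\tilde V'^T].
\label{eq:J1}
\end{equation}
By Eq.~\eqref{eq:norms}, the last term is $O_\prec(\|V\|_2\|V'\|_2)$, and $\tr[Z(B\ot B')]\prec\|B\|_2\|B'\|_2$ simultaneously for all $B,B'$. Each term of $J_2$ is the trace of a product of two matrices of the form \eqref{eq:c2}, with $A\in\{\id,X,Z\}$. Hence
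\begin{equation}
J_2\prec\|V\|_2\|V'\|_2 .
\label{eq:J2}
\end{equation}

Let $B=B(H)$ be a $2D\times2D$ matrix whose lower blocks vanish. Then $\sum(M_\theta)_{ab}(BG)_{ab}=\tr B+z\tr BG$. Integrating by parts gives the loop equation
\begin{equation}
\E[\tr B+(z+m)\tr BG]=\frac1D\,\E\Big[\sum\tau^\theta_{ab,a'b'}\big((\partial_{a'b'}B)G\big)_{ab}-J_1\big((BG)_{11},G_{22}\big)-J_2\big((BG)_{12},G_{12}\big)\Big].
\label{eq:loop}
\end{equation}
To use it we must control $S(G_{jj})$. We do so with a trace Poincar\'e argument in the spirit of Ref.~\cite{HT}.

\begin{lemma}\label{lem:S}
Let $|x|\le R$ and $1/D\le\eta\le R$. Put $\eta_*=\max(\eta,1/d)$, $\mu=\im m(x+\ii\eta_*)$ and $T=S(\im G_{jj})$, with $j=1$ or $2$. Then
\[
\|T\|\prec d\mu\,\eta_*/\eta,\qquad \|S^\circ(G_{jj})\|_2^2\prec d\mu w/\eta_*\le\min(dw^2,\,D\mu w).
\]
\end{lemma}

\begin{proof}
We use repeatedly that $y\im G(x+\ii y)$ increases with $y$, while $y^{-1}\im G(x+\ii y)$ decreases. The latter gives $\mu/\eta_*\le w$, and hence the last inequality.

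Take $j=1$, and put $S=S(G_{11})$ and $g_\alpha=\sum_aG_{a\alpha}P_a$. From $GG^\dagger=\im G/\eta$,
\begin{equation}
\sum_\alpha g_\alpha g_\alpha^\dagger=\sum_\alpha g_\alpha^\dagger g_\alpha=T/\eta,\qquad \partial_{ab}S=-(g_ag_b+g_bg_a).
\label{eq:ward}
\end{equation}
Thus $\sum\partial S\,\partial S^\dagger\le\frac2\eta\sum g_\alpha Tg_\alpha^\dagger$ and $\sum\partial S^\dagger\partial S\le\frac2\eta\sum g_\alpha^\dagger Tg_\alpha$. Also $(\partial T)^2\le\frac12(\partial S\,\partial S^\dagger+\partial S^\dagger\partial S)$. In an eigenbasis of $T$, with eigenvalues $t_u\ge0$, divided differences give
\[
\sum_{ab}\|\partial_{ab}T^q\|_2^2\le q^2\sum_{ab}\tr[T^{2q-2}(\partial_{ab}T)^2]
\le\frac{q^2}{\eta}\sum_{\alpha,u,v}(t_u^{2q-2}t_v+t_v^{2q-2}t_u)\,|(g_\alpha)_{uv}|^2
\le\frac{2q^2}{\eta^2}\tr T^{2q}.
\]
The last step uses $t^pt'+t'^pt\le t^{p+1}+t'^{p+1}$ and Eq.~\eqref{eq:ward}.

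The law of $S$ is invariant under conjugation by $\mathrm U(d)$. So $\E S$ is scalar and $\E T^q=\nu_q\id$, with $\nu_1=d\,\E\im m$. Equation~\eqref{eq:poin} gives $\nu_{2q}-\nu_q^2\le8K^2q^2\nu_{2q}/(D\eta^2)$. Hence $\nu_{2q}\le2\nu_q^2$ for $q\le d\eta/(4K)$. For powers of two in this range,
\begin{equation}
(\E\|T\|^q)^{1/q}\le2d^{1+1/q}\,\E\im m .
\label{eq:Tq}
\end{equation}

Fix $\varepsilon>0$ and first let $\eta\ge\eta_0:=D^\varepsilon/d$. Then $\|T\|\prec d\,\E\im m$. Since $\sum\|\partial S\|_2^2\le2\tr T^2/\eta^2$, Eq.~\eqref{eq:poin} yields
\begin{equation}
\|S^\circ\|_2\le\|S-\E S\|_2\prec\sqrt d\;\E\im m/\eta .
\label{eq:Sfl}
\end{equation}
Taking the trace gives $|m-\E m|\prec\E\im m/(d\eta)\le D^{-\varepsilon}\E\im m$. We may therefore replace $\E\im m$ by $\im m$, and the lemma follows in this range.

Now let $\eta\le y\le\eta_0$. Monotonicity gives $\|T(y)\|\le(\eta_0/y)\|T(\eta_0)\|\prec D^{2\varepsilon}d\mu\eta_*/y$. Consequently
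\[
\|T(y)\|_2^2\le\|T(y)\|\,D\im m(x+\ii y)\prec D^{4\varepsilon}d\mu w/\eta_* .
\]
The real and imaginary parts of $\partial_yG$ lie between $-\im G/y$ and $\im G/y$. If $-T\le B\le T$, then $\tr[(T-B)(T+B)]\ge0$, so $\|B\|_2\le\|T\|_2$. Hence $\|\partial_yS^\circ\|_2\le2\|T(y)\|_2/y$. We integrate from $\eta$ to $\eta_0$, and use $\|S^\circ(\eta_0)\|_2^2\prec d\,w(\eta_0)^2\le d\mu w/\eta_*$. Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\section{Local Law for the Operator Schmidt Spectrum}

We prove Proposition~\ref{prop:local} for every $\theta$, on the larger domain $|x|\le R$, $0<\eta\le R$. We use a recursive moment estimate~\cite{LS}. As in Ref.~\cite{BMP}, we first bound the distance to the nearer root of the quadratic equation.

Let $Q=1+zm+m^2=(m-m_0)(m-1/m_0)$. In Eq.~\eqref{eq:loop}, take $B$ to be $Q^{p-1}\bar Q^p$ times the projection on the first block. The left side is $D\,\E|Q|^{2p}$. Insert $S(G_{jj})=dm\id+S^\circ$ into Eq.~\eqref{eq:J1}. The term with two identities vanishes because $\tr Z=0$. Lemma~\ref{lem:S} and Eq.~\eqref{eq:J2} then give
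\[
|J_1(G_{11},G_{22})|+|J_2(G_{12},G_{12})|\prec(1+\mu+|m|)\,Dw .
\]
For the remaining term we use $\|\tau^\theta\|\le2K^2$ and $|\nabla Q|\le|z+2m|\,\|G\|_2/(D\eta)$. Young's inequality gives, for all fixed $p$ and $\varepsilon$ and for $\eta\ge1/D$,
\begin{equation}
\E|Q|^{2p}\le D^\varepsilon\,\E\Big[\frac{(1+\mu+|m|)\im m+\sqrt{|z+2m|\im m}}{D\eta}\Big]^{2p}+D^{-10p}.
\label{eq:rec}
\end{equation}

Since $(z+2m)^2=r^2+4Q$, we have $\im m\le|z+2m|\le\gamma+2|Q|^{1/2}$ and $|m|\prec1+|Q|^{1/2}$. Whenever $\mu\prec1+|m|$, the numerator in Eq.~\eqref{eq:rec} is therefore $O_\prec(\gamma+|Q|^{1/2}+|Q|)$. If $D\eta\ge D^{\varepsilon'}$ for a fixed $\varepsilon'>0$, we absorb the powers of $Q$ into the left side and obtain
\[
|Q|\prec\frac{\gamma}{D\eta}+\frac1{(D\eta)^2}.
\]
For $\eta\ge1/d$ the condition holds because $\mu=\im m$. The resulting bound $|m|\prec1$ shows that $\mu\prec1$ for smaller $\eta$ too.

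The two roots are a distance $\gamma$ apart, so the distance from $m$ to the nearer one is $O_\prec(1/(D\eta))$. At $\eta=R$ the nearer root is $m_0$. As $\eta$ decreases, $\gamma$ decreases and $1/(D\eta)$ increases. By continuity, $m_0$ stays the nearer root while $\gamma>4D^\varepsilon/(D\eta)$. Below that point the roots are within $4D^\varepsilon/(D\eta)$ of each other. This proves the first claim for $\eta\ge\eta_1:=D^{-1+\varepsilon'}$. For smaller $\eta$,
\[
|m(x+\ii\eta)-m(x+\ii\eta_1)|\le\int_\eta^{\eta_1}\frac{\im m(x+\ii y)}{y}\,dy\le\frac{\eta_1}{\eta}\im m(x+\ii\eta_1),
\]
and $\varepsilon'$ is arbitrary.

For the edge, let $\eta=D^{-2/3}$ and $2+D^{-2/3+\varepsilon}\le x\le R$. Then $\gamma\ge D^{\varepsilon/2}/(D\eta)$ and $\im m_0\le C\eta/\sqrt{x-2}\le CD^{-\varepsilon/2}/(D\eta)$. The first claim gives $\im m\prec1/(D\eta)$ and $|z+2m|\prec\gamma$. Equation~\eqref{eq:rec} now gives $|Q|\prec\gamma^{1/2}(D\eta)^{-3/2}$. Dividing by $|m-1/m_0|\ge\gamma/2$, we find $\im m\prec D^{-\varepsilon/4}/(D\eta)$. An eigenvalue at $x$ would force $\im m\ge1/(2D\eta)$. Together with Eq.~\eqref{eq:norms}, this proves the second claim.

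We record some consequences for $|x|\le4$ and $1/D\le\eta\le1$. On the event \eqref{eq:norms},
\begin{equation}
|G(z)|\le C\sum_{j\ge0:\ 2^j\eta\le R}\im G(x+\ii2^j\eta).
\label{eq:absG}
\end{equation}
Since $|m|,\mu\prec1$, Lemma~\ref{lem:S} gives
\begin{equation}
\|G\|_2^2\prec\frac D\eta,\qquad \|S^\circ(G_{jj})\|_2^2\prec\min\Big(\frac d{\eta^2},\frac D\eta\Big),\qquad
\tr|G|\prec D,\qquad \|S(|G|_{jj})\|\prec d+\frac\mu\eta .
\label{eq:inputs}
\end{equation}
Finally, for $\alpha,\beta\in\{0,\bar0\}$,
\begin{equation}
|G_{\alpha\beta}-m_0\delta_{\alpha\beta}|\prec d^{-1}\eta^{-2}.
\label{eq:G00}
\end{equation}
By the symmetry between the two halves we may take $\beta=0$. Put $B=e_0e_\alpha^T$ in Eq.~\eqref{eq:loop}. Then $\|BG\|_2\le1/\eta$. Only row $0$ of $V=(BG)_{11}$ is nonzero, so $\|S(V)\|_2=\|S(V^T)\|_2=\|V\|_2/\sqrt d$. The right side of Eq.~\eqref{eq:loop} is therefore $O_\prec(d^{-1}\eta^{-3/2})$. Replacing $z+m$ by $z+m_0=-1/m_0$ on the left costs $O_\prec(D^{-1}\eta^{-2})$. This controls $\E G_{\alpha0}$. Equation~\eqref{eq:poin} controls the fluctuation, since $|\nabla G_{\alpha0}|\le2\eta^{-2}$.

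\section{Cumulant Expansion on a Unitary Orbit}

To see $\kappa_4$ we iterate Eq.~\eqref{eq:stein}. Iterated Stein kernels appear in Refs.~\cite{NP,Fathi}, and the unitary heat semigroup was used for asymptotic expansions in Ref.~\cite{Parraud}. The point here is that the remainder keeps a single-trace form.

Call an $L$-linear form on $D\times D$ matrices \emph{elementary} if it equals $\tr[A_1B_{\pi(1)}\cdots A_LB_{\pi(L)}]$ for some $\pi\in S_L$ and $\|A_j\|\le1$. Let $\|\cdot\|_{\rm el}$ be the norm whose unit ball is the convex hull of these forms. Let $\tr_\sigma$ be the product of traces along the cycles of $\sigma\in S_L$, and $\#\sigma$ the number of cycles. We abbreviate a pair $(a,b)$ by $i$.

\begin{lemma}\label{lem:cum}
For every fixed $N\ge3$ and smooth $\Phi$,
\begin{equation}
\E\sum_iM_i\Phi_i=\sum_{L=2}^{N-1}\sum_{i_1\dots i_L}c_L(Y_{i_1},\dots,Y_{i_L})\,\E\,\partial_{i_2}\cdots\partial_{i_L}\Phi_{i_1}
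+\sum_{i_1\dots i_N}\E\big[\tau_N(Y_{i_1},\dots,Y_{i_N})\,\partial_{i_2}\cdots\partial_{i_N}\Phi_{i_1}\big].
\label{eq:cum}
\end{equation}
The form $\tau_N$ depends on $X$ and satisfies $\|\tau_N\|_{\rm el}\le C(K\log D)^ND^{1-N}$. The forms $c_L=\sum_\sigma c_\sigma\tr_\sigma$ are deterministic and symmetric, with $|c_\sigma|\le CK^LD^{2-L-\#\sigma}$. Moreover
\begin{equation}
c_2(Y_i,Y_{i'})=\frac{D\,\delta_{ii'}(1-\delta_{i,(0,\bar0)})}{D^2-1},\qquad
c_\sigma=\frac{\kappa_4+O(K^4D^{-2})}{6D^3}\quad\text{for each $4$-cycle }\sigma\in S_4 .
\label{eq:c24}
\end{equation}
\end{lemma}

\begin{proof}
Start from $\tau_2(B_1,B_2)=D^{-1}\tr[B_1\tau(B_2)]$, for which $\|\tau_2\|_{\rm el}\le2K^2/D$. Let $\mathcal G=\int_0^\infty(e^{t\Delta}-\E)\,dt$, so that $h-\E h=-\Delta\mathcal Gh$. Integration by parts gives
\[
\E[hh']=\E h\,\E h'+\sum_i\E\big[(L_{\ii[X,Y_i]}\mathcal Gh)\,\partial_ih'\big].
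\]
We apply this to $h=\tau_L(B_1,\dots,B_L)$. This function, and hence $\mathcal Gh$, is invariant under simultaneous conjugation of $X$ and all $B_j$. The derivative can therefore be moved onto the $B_j$. By induction we obtain Eq.~\eqref{eq:cum} with $c_L=\E\tau_L$ and
\[
\tau_{L+1}(B_1,\dots,B_{L+1})=\sum_{j=1}^L(\mathcal G\tau_L)\big(B_1,\dots,[[X,B_{L+1}],B_j],\dots,B_L\big),
\]
which has the same invariance.

By this invariance, $e^{t\Delta}$ and $\E$ average the form $\tau_L$ over simultaneous conjugations of its arguments. They do not increase $\|\cdot\|_{\rm el}$. Their difference has norm at most $e^{-Dt}$ for the Euclidean norm on forms. The two norms are equivalent up to a factor $D^{C(L)}$, because products of matrix entries are elementary. Splitting the time integral at $C\log D/D$ gives $\|\mathcal G\tau_L\|_{\rm el}\le CD^{-1}\log D\,\|\tau_L\|_{\rm el}$. Inserting the double commutator turns an elementary form into a sum of four elementary forms, each multiplied by $K$. This proves the bound on $\tau_N$.

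The Weingarten formula~\cite{CS} states that the Haar twirl of $A_1\ot\dots\ot A_L$ is a combination of permutation operators. The coefficient of $\rho$ is $\sum_\pi\mathrm{Wg}(\rho\pi^{-1})\tr_\pi(A_1,\dots,A_L)$. Here $\mathrm{Wg}(\pi)=D^{\#\pi-2L}[\text{M\"ob}(\pi)+O(D^{-2})]$ is rational in $D$, and M\"ob is the non-crossing M\"obius function. For $\|A_j\|\le1$, the triangle inequality for the Cayley distance bounds this coefficient by $CD^{\#\rho-L}$. In an elementary form, $\rho$ produces some $\tr_\sigma$ with $\#\sigma\le1+L-\#\rho$, since each transposition changes the number of traces by one. This gives the bound on $c_\sigma$ up to a factor $(\log D)^L$.

We may symmetrize $c_L$ in its last $L-1$ arguments. Testing Eq.~\eqref{eq:cum} on exponentials shows that $(L-1)!\,c_L$ is then the joint cumulant of the variables $\tr[XB_j]$. So $(L-1)!\,c_\sigma$ is the joint cumulant of $X_{\sigma(1)1},\dots,X_{\sigma(L)L}$. This is a polynomial in the moments $\langle O^j\rangle$, homogeneous of degree $L$ in $O$, with coefficients rational in $D$. Expand it in powers of $1/D$. Replacing $O$ by $O\ot\id$ preserves $K$ and all moments while $D\to\infty$. The bound just proved therefore forces every term larger than $D^{2-L-\#\sigma}$ to vanish, which removes the logarithm.

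For a $4$-cycle, invariance under diagonal phases makes the cumulant equal to the moment. By the Weingarten formula this is $D^{-3}[\kappa_4+O(K^4D^{-2})]$. Finally, $c_2$ is fixed by Schur's lemma, $\tr X=0$ and $\tr X^2=D$.
\end{proof}

In our applications the derivatives of $\Phi$ are combinations of products $\Pi=\prod_{e=1}^L(F_e)_{\alpha_e\beta_e}$. Each $F_e$ is a function of $H$, hence symmetric. Each of the indices $a_1,b_1,\dots,a_L,b_L$ occurs exactly once. We call $e$ an \emph{edge}, and call it \emph{mixed} if it joins an $a$ index to a $b$ index. Up to coefficients $O(K^L)$, the terms of order $L$ are the \emph{diagrams}
\[
\mathcal D=D^{2-L-\#\sigma}\sum_{a,b}\tr_\sigma(P_{a_1},\dots,P_{a_L})\,\tr_\sigma(P_{b_1},\dots,P_{b_L})\;\Pi .
\]

We reduce a diagram as follows. If the two letters $P$ of an edge are cyclically adjacent in a trace, they sum to
\[
S(F_{jj})=d\,\langle F_{jj}\rangle\id+S^\circ(F_{jj}).
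\]
We split the diagram into these two terms. In the first we delete the two letters and call the edge \emph{scalar}. We repeat until no adjacent pair is left. Terms in which a trace consists of a single $S^\circ$ vanish. Otherwise we assign each of the $2\#\sigma$ traces a defect: $0$ if it is empty, $1/2$ if it consists of a single $P$, and $1$ in all other cases. Let $\df$ be the total defect and $n$ the number of non-scalar edges. We also write $Y(F)=\sum F_{ab}Y_{ab}$.

\begin{lemma}\label{lem:diag}
Suppose that for all $e$ and $j$,
\[
\tr|F_e|\prec D,\quad \|F_e\|\prec\Lambda,\quad \|F_e\|_2\prec\Psi,\quad \|S^\circ((F_e)_{jj})\|_2\prec\Xi,\quad \|S(|F_e|_{jj})\|\prec\Theta_e,
\]
where $\Xi\le\Psi\le D$ and $\Lambda\le D$.

(a) Each reduced term is $O_\prec\big(D^{2-L/2}d^{-\df}(\Psi/d)^n\big)$.

(b) A diagram of order $3$ equals $D^{-2}\tr[Y(F_1)Y(F_2)Y(F_3)]$ for some ordering of the edges, or the same with each $Y$ replaced by $Y^\Gamma$, or is
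\[
O_\prec\Big(d^{-1}\max_e|(F_e)_{0\bar0}|+D^{-3/2}\Lambda^2+D^{-2}\Lambda\,(d^{3/2}\Xi+\Xi^2)\Big).
\]
Also $\|Y(F_e)\|,\|Y(F_e)^\Gamma\|\prec\Theta_e$.

(c) $\sum\tau_L(Y_{i_1},\dots,Y_{i_L})\,\Pi\prec D^{3-L}\prod_e\Theta_e^{1-2/L}$.
\end{lemma}

\begin{proof}
(a) An empty trace gives $d$, and $\tr P_a=\sqrt d\,\delta_{a0}$. Together with $D^{-\#\sigma}$ these factors give $d^{-\df}$. Each scalar edge gives $O_\prec(d)$. Each other edge is a tensor of Hilbert--Schmidt norm $O_\prec(\Psi)$. It is either $S^\circ$ or $\sum F_{\alpha\beta}P_\alpha\ot P_\beta$, possibly with indices fixed to zero. No tensor is contracted with itself. Contracting two tensors at a time along all their common legs, Cauchy--Schwarz bounds the network by the product of the norms.

(b) Let $\sigma$ be a $3$-cycle. If all three edges are mixed, we obtain one of the two triple traces, according to whether the edges have the same cyclic order on the two sides. Otherwise exactly one edge is mixed, and
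\[
\mathcal D=D^{-2}\sum_{ab}\tr[S((F_1)_{11})P_a]\,(F_2)_{ab}\,\tr[S((F_3)_{22})P_b].
\]
Splitting each $S$ into its scalar and traceless parts gives the bound.

If $\sigma$ is a transposition, the prefactor is $D^{-5/2}$, and the edges form a path from $0$ to $\bar0$ together with closed loops. A path with one edge gives $(F_e)_{0\bar0}$ times $O_\prec(D^2+\Psi^2)$. A path with two edges gives $O_\prec(\Lambda^2D)$, and a path with three gives $O_\prec(\Lambda^3)$. The identity permutation gives $O_\prec(D^{-5/2}\Lambda^3)$.

For the last claim write $F=\sum_u\phi_uv_uv_u^T$, with real orthonormal $v_u$. Put $p_u=\sum_av_u(a)P_a$ and $q_u=\sum_bv_u(b)P_b$. Then $Y(F)=\sum\phi_u\,p_u\ot q_u$, while $\sum|\phi_u|p_u^2=S(|F|_{11})$ and $\sum|\phi_u|q_u^2=S(|F|_{22})$. The operator Cauchy--Schwarz inequality gives the bound, also when $q_u$ is transposed.

(c) It suffices to treat an elementary form and multiply by $\|\tau_L\|_{\rm el}$. For each edge take independent standard real Gaussians $\zeta_u$. The vector $v=\sum\zeta_u\sqrt{\phi_u}\,v_u$ satisfies $\E_\zeta vv^T=F$. The sum over indices becomes
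\[
\E_\zeta\tr[A_1(p^{(1)}\ot q^{(1)})\cdots A_L(p^{(L)}\ot q^{(L)})].
\]
Each edge supplies two of the $2L$ factors, of the form $\sum\zeta_u\sqrt{\phi_u}\,p_u$ or $\sum\zeta_u\sqrt{\phi_u}\,q_u$. H\"older's inequality bounds the trace by the product of their Schatten $L$-norms.

The noncommutative Khintchine inequality~\cite{Pisier} bounds every fixed moment norm of $\|\sum\zeta_uB_u\|_L$, for $L\ge2$, by a constant times $\|(\sum B_uB_u^\dagger)^{1/2}\|_L+\|(\sum B_u^\dagger B_u)^{1/2}\|_L$. For a factor of edge $e$, both terms equal
\[
\big(\tr S(|F_e|_{jj})^{L/2}\big)^{1/L}\prec(D\,\Theta_e^{L/2-1})^{1/L}.
\]
The product over all factors is $O_\prec(D^2\prod_e\Theta_e^{1-2/L})$.
\end{proof}

\section{The Subleading Correction}

We prove Proposition~\ref{prop:mean}. For $\eta<1/D$ it follows from the local law and $|b|\prec1/\eta$. Let $\eta\ge1/D$, and call a quantity \emph{negligible} if its expectation is $O_\prec(D^{-1}\eta^{-2})$.

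We apply Lemma~\ref{lem:cum} with $\Phi_{ab}=G_{ab}$ and $N=7$. The left side is $D\,\E(1+zm)$. All edges carry $G$, and they join the $L$ pairs $(a_j,b_j)$ into a single ring. By Eq.~\eqref{eq:inputs}, Lemma~\ref{lem:diag} applies with
\[
\Lambda=1/\eta,\qquad \Psi^2=D/\eta,\qquad \Xi^2=\min(d/\eta^2,D/\eta),\qquad \Theta_e=d+1/\eta .
\]
The remainder is $O_\prec(D^{-3/2}+D^{-4}\eta^{-5})$, which is negligible.

\emph{Order two.} We have $\sum\partial_{ab}G_{ab}=-D^2m^2-\sum G_{ab}^2$, and
\[
\sum G_{ab}^2=\sum_i\frac{s_i^2}{(s_i^2-z^2)^2}=\frac D2\Big(m'+\frac mz\Big).
\]
By Eq.~\eqref{eq:c24}, the local law and Cauchy's formula, this order gives $-Dm^2-\frac12(m_0'+m_0/z)$ up to a negligible error.

\emph{Order three.} By Lemma~\ref{lem:diag}(b) and Eq.~\eqref{eq:G00}, only the triple traces remain. We show that $\E\tr Y^3\prec D\eta^{-2}$ for $Y=Y(G)$. The proof for $Y^\Gamma$ is the same. If $\eta\le1/d$, the claim follows from $|\tr Y^3|\le\|Y\|\|Y\|_2^2$.

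Let $\eta\ge1/d$, and define $g'_\alpha$ and $T'$ as in Lemma~\ref{lem:S} for the second block. Then $\partial_{ab}Y=-(g_a\ot g'_b+g_b\ot g'_a)$. By Eq.~\eqref{eq:ward}, both $\sum\partial Y\,\partial Y^\dagger$ and $\sum\partial Y^\dagger\partial Y$ are at most $2\eta^{-2}T\ot T'$, whose norm is $O_\prec(D\eta^{-2})$. Equation~\eqref{eq:poin} gives $\E\|Y^2-\E Y^2\|_2^2\prec D\eta^{-3}$. Invariance under local unitaries gives $\E Y=d^{-1}\E G_{0\bar0}\,\id$. Hence
\[
|\E\tr Y^3|\le|\tr[\E Y\,\E Y^2]|+\big(\E\|Y\|_2^2\;\E\|Y^2-\E Y^2\|_2^2\big)^{1/2}\prec D\eta^{-2}.
\]

\emph{Orders four to six.} A reduced term with $\df\ge2$ is $O_\prec(D^{-1}\eta^{-2}(D\eta)^{2-L/2})$, hence negligible. If $\df<2$, either the $a$ side or the $b$ side has defect below $1$. At most one letter $P$ is left on that side, so at least $\lfloor L/2\rfloor$ edges are scalar.

For $L=5,6$ this gives $n\le3$. For $L=5$ there is also an odd cycle, so $\df\ge1$. In both cases the term is $O_\prec(D^{-1}\eta^{-3/2})$, hence negligible.

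For $L=4$, parity shows that one side is empty. So no edge is mixed and all cycles of $\sigma$ are even. If $\sigma$ had two cycles, $\df<2$ would force one of them to be empty on both sides. Its two pairs would then be joined only to each other, which is impossible in a single ring. Thus only $4$-cycles without mixed edges remain.

The unmixed part of $\partial_{i_2}\partial_{i_3}\partial_{i_4}G_{a_1b_1}$ consists of the six relabelings of $-G_{a_1a_2}G_{b_2b_3}G_{a_3a_4}G_{b_4b_1}$. They contribute equally, since $c_4$ is symmetric. Two of the six $4$-cycles make the edges adjacent on both sides. The other four make them adjacent on one side and crossing on the other. Writing $S_j=S(G_{jj})$ and $\chi_j=\tr[\widetilde{G_{jj}}\,G_{jj}]$, the total is
\begin{equation}
-\frac{2\kappa_4+O(K^4D^{-2})}{D^3}\big[\tr S_1^2\,\tr S_2^2+\chi_1\tr S_2^2+\chi_2\tr S_1^2\big].
\label{eq:four}
\end{equation}
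Here $\tr S_j^2=d^3m^2+\tr(S_j^\circ)^2=d^3m_0^2+O_\prec(\Xi^2)$ and $\chi_j\prec\Psi^2$. So Eq.~\eqref{eq:four} equals $-2\kappa_4m_0^4$ up to a negligible error, provided that
\begin{equation}
\E\chi_j\prec d\eta^{-2}.
\label{eq:chi}
\end{equation}

\emph{The crossing term.} For $\eta\le1/d$, Eq.~\eqref{eq:chi} follows from $\chi_j\prec D/\eta$. Let $\eta\ge1/d$ and, by symmetry, $j=1$. In Eq.~\eqref{eq:loop} take $B=\widetilde{G_{11}}$, placed in the upper left block. Then $\tr BG=\chi_1$, $\tr B=dG_{00}$ and $\|BG\|_2\prec\Psi/\eta$. Since $\|S_2\|_2\prec d^{3/2}$, Eqs.~\eqref{eq:J1} and \eqref{eq:J2} give
\[
D^{-1}(|J_1|+|J_2|)\prec D^{-1}(\Psi^2+d^2\Psi)/\eta\prec d\eta^{-2}.
\]
The term containing $\partial B$ is
\[
-\frac1D\sum\big(G_{a_1a}G_{ba_2}+G_{a_1b}G_{aa_2}\big)\tr\big[\tau(Y_{ab})\,(P_{a_1}\ot\id)\,Y(G)\,(P_{a_2}\ot\id)\big].
\]
Expand $\tau(Y_{ab})$ into terms $A'Y_{ab}A$ with $A,A'\in\{\id,X,Z\}$. For the first product of resolvents write $Y_{ab}=(\id\ot P_b)(P_a\ot\id)$, and for the second use the opposite order. Each sum becomes the trace of a product of three matrices: $Y(G)$, one of the form \eqref{eq:c1}, and one of the form \eqref{eq:c2}.

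The first and the last have Hilbert--Schmidt norm $O_\prec(\Psi)$. The matrix of the form \eqref{eq:c1} has operator norm $O_\prec(\Psi)$. This follows from Eq.~\eqref{eq:c1} when it contains $X$ or $Z$; when it contains $\id$, it equals $S_1\ot\id$. The whole term is therefore $O_\prec(\Psi^3/D)=O_\prec(d\eta^{-3/2})$. Finally $(m-m_0)\chi_1\prec\eta^{-2}$ and $|z+m_0|\ge1$. This proves Eq.~\eqref{eq:chi}.

Collecting all orders,
\begin{equation}
D\,\E Q=-\tfrac12(m_0'+m_0/z)-2\kappa_4m_0^4+O_\prec(D^{-1}\eta^{-2}).
\label{eq:EQ}
\end{equation}
Since $Q=r(m-m_0)+(m-m_0)^2$, the local law gives Eq.~\eqref{eq:b}.

\emph{Bounded operators.} It remains to remove the factor $D^\varepsilon$ when $K=O(1)$. For $\eta\le2D^{-1/10}$ it is absorbed by $\eta^{-\delta}$. For $D^{-1/10}\le\eta\le2$ and $|x|\le4$, we check that the inputs above hold in every $L^p$ norm, with constants independent of $D$.
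\begin{itemize}
\item The norms in Eq.~\eqref{eq:norms} are $O(1)$. The local law gives $|m|=O(1)$ and $\im m,|z+2m|=O(\gamma)$, because $\gamma\ge\sqrt\eta$ exceeds its error by a power of $D$. Hence $\|G\|_2^2=O(D\gamma/\eta)$.
\item Equation~\eqref{eq:Tq} with $q\asymp\log D$ gives $\|T\|=O(d\gamma)$. The proof of Eq.~\eqref{eq:Sfl} then gives $\|S^\circ\|_2=O(\sqrt d\,\gamma/\eta)$.
\item In the derivation of Eq.~\eqref{eq:rec} we now have $J_1,J_2=O(D\gamma/\eta)$. H\"older's inequality gives $u^{2p}\le C(vu^{2p-1}+v^2u^{2p-2})$, where $u=\|Q\|_{L^{2p}}$ and $v=\gamma/(D\eta)$. So $Q=O(\gamma/(D\eta))$. The local law gives $|m-1/m_0|\ge\gamma/2$ outside a negligible event, and therefore $m-m_0=O(1/(D\eta))$.
\end{itemize}
The diagram bounds in Lemma~\ref{lem:diag}(a,b) are pointwise bounds by products of such norms, and they use $\tr|F_e|$ only to bound $\langle G_{jj}\rangle=m$. The proofs of Eq.~\eqref{eq:G00} and of orders two to six use only these bounds, Eq.~\eqref{eq:poin}, and the bound on $c_\sigma$, which has no logarithm. By H\"older's inequality they hold with constants in place of $D^\varepsilon$. The remainder is $O_\prec(D^{-3/2})$ in this range. So the error in Eq.~\eqref{eq:EQ} is $O(D^{-1}\eta^{-2})$, and so is $D\,\E|m-m_0|^2$. This completes the proof of Proposition~\ref{prop:mean}.

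\section{Gaussian Fluctuations at Finite Index}

We prove part (ii) through a differential equation for the characteristic function, as in Ref.~\cite{LP}. For an even function $g$ put
\[
a_j(g)=\int g(t)\,T_{2j}(t/2)\,d\rho_{\rm a},\qquad \mathcal V(g)=2\sum_{j\ge2}j\,a_j(g)^2 .
\]
Let $\varphi=|t|^{2k}$, or $t^2\log t^2$ if $k=1$. Fix a small $\delta>0$. Form $g$ from Eq.~\eqref{eq:dyadic} by keeping only the scales $\ell\ge D^{-\delta}$, and then subtracting the multiple of $t^2$ that makes $a_1(g)=0$. We cut this multiple off smoothly between $|t|=5/2$ and $|t|=3$.

The sum $\sum s_i^2$ is constant, and the discarded scales fluctuate by $O_\prec(D^{-2k\delta})$. It therefore suffices to study $F=\sum g(s_i)$. Two integrations by parts give $|a_j(g_\ell)|\le C\ell(1+j\ell)^{-2}$, so $\mathcal V(g_\ell)=O(1)$. Since $\sqrt{\mathcal V}$ is a seminorm and $\sum_\ell\ell^{2k}(1+|\log\ell|)$ converges over all dyadic scales, $\mathcal V(g)\to\mathcal V(\varphi)$.

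By Eq.~\eqref{eq:HS}, $F=\int Dm\,d\omega$ with $\int|d\omega|=O(1)$. Taking $n$ large, we may discard the region $|\eta|<D^{-2\delta}$. This changes $g$ and $g'$ by $O(D^{-100})$. Below, $C$ does not depend on $\delta$. On the remaining region, $G$ and $G^2$ satisfy the assumptions of Lemma~\ref{lem:diag} with
\[
\Lambda=1,\qquad \Psi=\Theta_e=d,\qquad \Xi=\sqrt d,
\]
up to factors $D^{C\delta}$. For $S^\circ((G^2)_{jj})$ this follows from Cauchy's formula.

For bounded real $\lambda$ put $h=e^{\ii\lambda(F-\E F)}$ and $\psi(\lambda)=\E h$. Apply Lemma~\ref{lem:cum} to $\Phi_{ab}=hG_{ab}(z)$ with $N=5$, using $\partial_{ab}F=-\int(G^2)_{ab}\,d\omega$. By Lemma~\ref{lem:diag}, the remainder, all terms of order three, and all terms of order four with $\df>0$ are $O_\prec(D^{-1/4+C\delta})$.

In a term of order four with $\df=0$, every edge is scalar. The edges form one ring from $G_{ab}$ and one from each differentiated factor $F$. A ring without mixed edges has even length. So either no derivative acts on $h$, or the term contains one factor $\partial^2F$. In the first case the term is a deterministic multiple of $hm^4$. In the second case it is proportional to
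\[
\int2mm'\,d\omega=-2\int\frac{m_0^2}{r}\,d\omega+O_\prec(D^{-1+C\delta})=2a_1(g)+O_\prec(D^{-1+C\delta}),
\]
and $a_1(g)=0$.

At order two, the derivative of $h$ gives $\ii\lambda hD^{-1}\sum G_{ab}\,g'(H)_{ab}$, up to a smaller error. Since $g'$ is odd, this equals $\ii\lambda h(2D)^{-1}\tr[Gg'(H)]$. Using the local law in all these terms, we obtain
\[
r\,\E[hD(m-m_0)]=\beta(z)\,\psi+\ii\lambda\psi\int\frac{g'(t)}{t-z}\,d\rho_0+O_\prec(D^{-1/4+C\delta}),
\]
where $\beta$ is deterministic and independent of $\lambda$. Subtracting $\psi$ times the same identity at $\lambda=0$ removes $\beta$.

On $[-2,2]$ we have $g'=2\sum_jja_j(g)U_{2j-1}(t/2)$, where $U_n$ are the Chebyshev polynomials of the second kind. The Stieltjes transform of $U_{2j-1}(t/2)\rho_0$ is $-m_0^{2j}$, and $-m_0^{2j}/r$ integrates against $\omega$ to $a_j(g)$. Dividing by $r$ and integrating against $\omega$ therefore gives
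\[
\psi'(\lambda)=-\lambda\mathcal V(g)\,\psi(\lambda)+o(1)
\]
for small $\delta$, uniformly for bounded $\lambda$. Hence $F-\E F$ converges in law to $N(0,\mathcal V(\varphi))$.

It remains to evaluate the variance. By Eq.~\eqref{eq:cheb}, $(k+j+1)a_{j+1}=(k-j)a_j$ for $a_j=a_j(\varphi)$. With $u_j=(k+j)^2a_j^2$, this gives $u_j-u_{j+1}=4kja_j^2$, and $u_j\to0$. Since $a_1=kC_k$,
\[
\mathcal V(\varphi)=\frac{u_2}{2k}=\frac{(k-1)^2a_1^2}{2k}=\frac k2\,(k-1)^2C_k^2 .
\]
By Eq.~\eqref{eq:ent}, the limiting variance of $DE^{(k)}$ is this number divided by $(1-k)^2C_k^2$, namely $k/2$.

For $k=1$, differentiating Eq.~\eqref{eq:cheb} in $k$ gives $a_2=1/3$ and the same recurrence for $j\ge2$. So $\mathcal V(\varphi)=u_2/2=1/2$. This proves part (ii).

\section{Fluctuations of the Min-Entropy}

Johnstone's theorem for square real Gaussian matrices~\cite{Johnstone} states that $2^{-4/3}D^{2/3}(\|W\|^2-4)$ converges in law to $\mathrm{TW}_1$. By Eq.~\eqref{eq:ent}, part (iii) follows if $s_1=\|M\|$ has the same limit. We use a Green function comparison~\cite{EYY} along $M_\theta$.

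Fix $u\in\mathbb R$ and a small $\delta>0$. Put
\[
x_1=2+uD^{-2/3},\qquad x_2=2+D^{-2/3+\delta},\qquad \ell=D^{-2/3-\delta},\qquad \eta=D^{-2/3-4\delta},
\]
and
\[
\mathcal N=\frac1\pi\int_{x_1}^{x_2}\im\tr G(x+\ii\eta)\,dx .
\]
By App.~B we may assume $s_1\le x_2-\ell$. If $s_1\ge x_1+\ell$, then $\mathcal N\ge1-o(1)$. If $s_1\le x_1-\ell$, the local law gives
\[
\mathcal N\le C\eta\,(x_2-x_1)\,\frac D\ell\,\im m(x_1+\ii\ell)\prec\frac{\eta\,(x_2-x_1)}{\ell^2}\le CD^{-\delta}.
\]
Let $q:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $1/3$ and to $0$ above $2/3$, and put $F=q(\mathcal N)$. For every $\theta$,
\begin{equation}
\Pr(s_1\le x_1-\ell)-o(1)\le\E F\le\Pr(s_1\le x_1+\ell)+o(1).
\label{eq:sand}
\end{equation}

Lemma~\ref{lem:cum} with $N=4$, and Gaussian integration by parts in $W$, give
\begin{equation}
2\frac{d}{d\theta}\E F=\E\big[(c_2-D^{-1}\mathrm{id})\cdot\partial^2F+\sqrt\theta\,c_3\cdot\partial^3F+\theta\,\tau_4\cdot\partial^4F\big],
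\label{eq:flow}
\end{equation}
where the dot denotes full contraction. We have $\partial_{ab}\mathcal N=\frac2\pi\im[G_{ab}(x_1+\ii\eta)-G_{ab}(x_2+\ii\eta)]$. So each derivative of $F$ is a combination of products $\Pi$, with bounded coefficients that do not depend on the indices. The edges carry $\re G$ or $\im G$ at these two points, and at least one edge carries $\im G$.

In the rest of the proof we suppress factors $D^{C\delta}$. The local law and $\im m_0\le C(|x-2|+\eta)^{1/2}$ give $\im m\prec D^{-1/3}$ and $\mu\prec D^{-1/4}$. By Lemma~\ref{lem:S} and Eq.~\eqref{eq:inputs}, we may take
\[
\Lambda=\Psi=D^{2/3},\qquad \Xi=D^{13/24},\qquad \Theta_e=D^{1/2},
\]
with the better value $\Theta_e=D^{5/12}$ on an edge that carries $\im G$. For $\alpha\in\{0,\bar0\}$, Eq.~\eqref{eq:G00} gives $\im G_{\alpha\alpha}(x+\ii y)\prec1$ when $y\ge D^{-1/4}$. Monotonicity and Eq.~\eqref{eq:absG} then give $|G|_{\alpha\alpha}\prec D^{-1/4}/\eta$. By Cauchy--Schwarz, $(F_e)_{\alpha\beta}\prec D^{5/12}$ for $\alpha,\beta\in\{0,\bar0\}$.

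We can now bound the three terms of Eq.~\eqref{eq:flow}. By Eq.~\eqref{eq:c24}, the first is
\[
O_\prec\big(D^{-3}(D^2+\Psi^2)+D^{-1}D^{5/6}\big)=O_\prec(D^{-1/6}).
\]
In the second, the triple traces are $O_\prec(D^{-2}D^{1/2}\Psi^2)=O_\prec(D^{-1/6})$. By Lemma~\ref{lem:diag}(b), the other diagrams are
\[
O_\prec\big(D^{-1/12}+D^{-1/6}+D^{-1/24}+D^{-1/4}\big).
\]
By Lemma~\ref{lem:diag}(c), the third term is $O_\prec(D^{-1}D^{3/4}D^{5/24})=O_\prec(D^{-1/24})$.

Restoring the suppressed factors, $\E F$ changes by $O(D^{-1/24+C\delta})$ between $\theta=0$ and $\theta=1$. This tends to zero for small $\delta$. Equation~\eqref{eq:sand} and the continuity of the Tracy--Widom distribution function prove part (iii).

\end{document}
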